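# Convergence of cooperative inference beyond Sinkhorn scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative inference describes a teacher and a learner who reason recursively about each other. In its basic form the recursion alternately normalizes the row and column sums of a matrix, and it is known to converge for every rectangular matrix. We prove that it still converges when each row and each column is normalized in its own strictly monotone norm. We characterize the limit, determine exactly where it is continuous, and obtain the optimal rate $O(1/k)$ for weighted $\ell^p$ rows and $\ell^q$ columns. We also prove that cooperative inference converges for all degrees of rationality of the two agents, which covers the Rational Speech Act recursion.

## 1 Introduction

Models of teaching (Shafto et al., 2014) and of pragmatic language use (Frank and Goodman, 2012) rest on the same recursion. One agent selects data by anticipating an inference, and the other infers by anticipating the selection. Predictions based on deep recursion require this process to have a limit. Wang, Paranamana and Shafto (2019) state that it has one for every finite model when the recursion is Sinkhorn iteration.

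Many models are not Sinkhorn iteration. Agents are usually given a rationality exponent, and the two agents may weigh the entries of the model differently. The relative entropy arguments behind Sinkhorn iteration then no longer give convergence. For the Rational Speech Act (RSA) model with a general exponent, Zaslavsky et al. (2020) prove that an objective value converges, which does not imply that the agents do.

This paper has four results.

(a) Section 3 proves convergence for every rectangular matrix when the row and column sums are replaced by arbitrary, unrelated, strictly monotone norms. Convexity and smoothness are not needed.

(b) The same section proves convergence of cooperative inference for all priors and all positive rationality exponents. A counterexample shows that the hypotheses of the main theorem cannot be dropped.

(c) Section 4 identifies the limit in (a) and gives a necessary and sufficient condition for its continuity.

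(d) Section 5 proves the rate $O(1/k)$ for mixed weighted norms.

Section 6 compares these results with earlier work, and Section 7 concludes. Proofs not given in the text are in the Supplemental Material.

## 2 Overview and Background

Unless stated otherwise, a matrix is $u\times v$, non-negative, and has a positive entry in every row and column. Row $i$ represents a datum $d_i$ and column $j$ a concept $h_j$.

The **pattern** of $X$ is the set of positions with $X_{ij}>0$. We regard it as the edge set of a bipartite graph on the rows and columns, and call the connected components the **blocks** of $X$. A **scaling** of $X$ is a matrix $(X_{ij}t_j/s_i)$ with all $s_i,t_j>0$. Entrywise products and powers are written $x\circ y$ and $X^{\circ\gamma}$.

**Definition 1.** Fix a matrix $M$, positive priors $a_j$ on concepts and $b_i$ on data, and exponents $\alpha,\beta>0$. **Cooperative inference** is the recursion
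$$
P_L^k(h_j|d_i)\propto a_j\,P_T^{k-1}(d_i|h_j)^{\beta},\qquad 
P_T^k(d_i|h_j)\propto b_i\,P_L^k(h_j|d_i)^{\alpha},\tag{1}
$$
started from $P_T^0=M$. The learner normalizes over $j$ and the teacher over $i$.

Wang et al. (2019) treat $\alpha=\beta=1$. RSA is the case $\beta=1$, with $b_i$ encoding the cost of an utterance. We study (1) within a larger family of iterations.

**Definition 2.** A **gauge** is a continuous function $N:\mathbb R_{\ge0}^n\to\mathbb R_{\ge0}$ such that $N(tx)=tN(x)$ for $t\ge0$, and $N(x)<N(y)$ whenever $x\le y$ and $x\ne y$.

Fix a gauge $R_i$ for each row and a gauge $C_j$ for each column. Let $\mathcal R$ divide each row of a matrix by its gauge, and let $\mathcal C$ do the same for columns. **Sinkhorn (SK) iteration with exponent** $\gamma>0$ is
$$
L^1=\mathcal R(M),\qquad T^k=\mathcal C(L^k),\qquad L^{k+1}=\mathcal R\big((T^k)^{\circ\gamma}\big).
$$
A pair $(P,Q)$ is **stable** if $Q=\mathcal C(P)$ and $P=\mathcal R(Q^{\circ\gamma})$.

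**Example 3.** Given $p,q\in(0,\infty)$ and positive weight matrices $A,B$, the **power gauges** are
$$
R_i(x)=\Big(\sum_jA_{ij}x_j^p\Big)^{1/p},\qquad C_j(y)=\Big(\sum_iB_{ij}y_i^q\Big)^{1/q}.
$$
They define two stochastic matrices, of sizes $u\times v$ and $v\times u$:
$$
\pi^k_{ij}=A_{ij}(L^k_{ij})^p,\qquad \omega^k_{ji}=B_{ij}(T^k_{ij})^q .
$$
Ordinary SK iteration has $p=q=\gamma=1$ and all weights equal to one. With general weights, the learner works with the model $A\circ M$ and the teacher with a different model $B\circ M$.

Now take $p=1$, $q=\alpha$, $\gamma=\alpha\beta$, $A_{ij}=a_j$ and $B_{ij}=b_i$, and start from $M^{\circ\beta}$. Induction on $k$ gives $\pi^k_{ij}=P_L^k(h_j|d_i)$ and $\omega^k_{ji}=P_T^k(d_i|h_j)$. Thus (1) is an instance of Definition 2.

The main theorem of Wang et al. (2019) says that ordinary SK iteration converges to a stable pair for every $M$. For sums with arbitrary prescribed marginals, this convergence is due to Gietl and Reffel (2013). Aas (2014), Brossard and Leuridan (2018), and Baradat and Ventre (2022) describe the limits. G. Wang (2026) proves the sharp rate $O(1/k)$ for the marginal error when the marginals are feasible. Using one $\ell^p$ norm on both sides reduces to sums by taking entrywise powers (Rothblum et al., 1994), but this reduction fails when the row and column norms differ.

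## 3 Convergence under general normalization

We first note that no row or column can fade away.

**Lemma 4.** *For any gauges and any $\gamma>0$, the matrices $L^k,T^k$ are bounded, and the largest entry of each row and each column is bounded away from zero. Hence all normalizing divisors lie in a compact subset of $(0,\infty)$. If $L^k$ converges, then $(L^k,T^k)$ converges to a stable pair.*

The central case is $\gamma=1$, which we assume through Proposition 8. Write $\Psi=\mathcal R\mathcal C$, so that $L^{k+1}=\Psi(L^k)$.

**Definition 5.** Let $X$ be row normalized. The **levels** of its columns and rows are
$$
c_j(X)=C_j\big((X_{ij})_i\big),\qquad r_i(X)=1\big/R_i\big((X_{ij}/c_j(X))_j\big).
$$
A block of $X$ is **flat** if all its columns have the same level.

The map $\Psi$ is continuous, preserves the pattern, and satisfies
$$
\Psi(X)_{ij}=X_{ij}\,r_i(X)/c_j(X).\tag{2}
$$
In place of relative entropy we use a maximum principle for the levels.

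**Proposition 6.** *Let $G$ be a block of a row normalized matrix $X$.*

1. *Under $\Psi$, the largest column level in $G$ does not increase and the smallest does not decrease.*
2. *Suppose all column levels of $X$ in $G$ are at most $\lambda$, and $c_j(\Psi^vX)=\lambda$ for some $j\in G$. Then $G$ is flat in $X$, with level $\lambda$.*
3. *If $G$ is flat, its rows and columns all have the same level, and $\Psi$ leaves $G$ unchanged. Moreover, $\Psi(X)=X$ if and only if all blocks are flat.*

*Proof.* Let $N$ be a gauge, let $N(x)=1$, and let $t$ be a positive vector. Then $N(x\circ t)$ lies between the minimum and the maximum of $t$ on the support of $x$. It lies strictly between them unless they are equal.

Apply this to the definition of $r_i$ and to $c_j(\Psi X)=C_j\big((\mathcal C(X)_{ij}\,r_i(X))_i\big)$. We find that $r_i(X)$ lies between the levels $c_j(X)$ of the neighbors of $i$, and that $c_j(\Psi X)$ lies between the levels $r_i(X)$ of the neighbors of $j$. Both statements are strict unless the neighbors' levels agree. This proves part 1.

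In part 2, strictness shows that $c_j(\Psi^nX)=\lambda$ forces $c_{j'}(\Psi^{n-1}X)=\lambda$ for every $j'$ sharing a neighbor with $j$, including $j'=j$. Going back $v$ steps reaches all columns of $G$.

In a flat block of level $\lambda$, every $r_i$ equals $\lambda$, so (2) leaves the block unchanged. Conversely, at a fixed point (2) gives $r_i=c_j$ on every edge, so all blocks are flat. ∎

Let $\Omega(M)$ be the set of row normalized matrices without zero columns that are limits of scalings of $M$. It is invariant under $\Psi$, and by Lemma 4 it contains all limit points of $L^k$.

**Proposition 7.** *Only finitely many flat blocks occur among the matrices in $\Omega(M)$. In particular, their levels form a finite set $\mathcal E$, and $\Psi$ has finitely many fixed points in $\Omega(M)$.*

The iterates could still wander between neighborhoods of different fixed points. We exclude this one level at a time.

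**Proposition 8.** *If $\gamma=1$, then $L^k$ converges for all gauges and all $M$.*

*Proof.* Let $\Lambda\subset\Omega(M)$ be the set of limit points of $L^k$. It is compact and $\Psi(\Lambda)=\Lambda$. Let $f_m(X)$ be the $m$-th largest column level of $X$, counted with multiplicity, and put $f_0=+\infty$. We prove by induction on $m$:

> $(H_m)$ For every $X\in\Lambda$, each column with $c_j(X)\ge f_m(X)$ lies in a flat block.

The statement $(H_0)$ is vacuous. Assume $(H_{m-1})$, where $1\le m\le v$. For $X\in\Lambda$, call a block *upper* if it contains a column of level at least $f_{m-1}(X)$. Upper blocks are flat and together contain at least $m-1$ columns. By Proposition 6, they do not change along the orbit of $X$, and all other column levels stay below $f_{m-1}(X)$.

We claim that $f_m(\Psi^nX)$ is non-increasing in $n$ and has its limit in $\mathcal E$.

If the upper blocks contain at least $m$ columns, this sequence is constant and equals the level of a flat block.

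Otherwise, let $J$ be the set of the remaining columns. Then $f_m(\Psi^nX)=\max_{j\in J}c_j(\Psi^nX)$, which is non-increasing and has a limit $\lambda$. Let $Y\in\Lambda$ be a limit point of $\Psi^nX$. The pattern of $Y$ is contained in that of $X$, so $J$ is the column set of a union of blocks of $Y$. The largest level in $J$ equals $\lambda$ at both $Y$ and $\Psi^vY$. By Proposition 6(2), $Y$ has a flat block of level $\lambda$. This proves the claim.

Since $\mathcal E$ is finite, Lemma A.1 now shows that $f_m$ has a constant value $\lambda_m$ on $\Lambda$.

Let $X\in\Lambda$ and $c_j(X)\ge\lambda_m$. Write $X=\Psi^vZ$ with $Z\in\Lambda$, and let $G$ be the block of $j$. If $G$ is upper for $Z$, it is flat in $Z$. If not, its column levels in $Z$ are below $f_{m-1}(Z)$, hence at most $f_m(Z)=\lambda_m$. Parts 1 and 2 of Proposition 6 then show that it is flat in $Z$ in this case too. So $G$ is flat in $X$, and $(H_m)$ holds.

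By $(H_v)$, every point of $\Lambda$ is fixed. Thus $\Lambda$ is finite and $L^{k+1}-L^k\to0$. A bounded sequence with these two properties converges. ∎

For $\gamma<1$, the iteration forgets everything about $M$ except its pattern.

**Proposition 9.** *If $\gamma<1$, then $L^k$ converges for all gauges and all $M$, with error $O(k\gamma^k)$. The limit depends on $M$ only through its pattern.*

For $\gamma>1$, each entry either stays bounded away from zero or vanishes doubly exponentially. When the two agents' weights are compatible, the surviving entries follow a perturbed descent method for an analytic function.

**Proposition 10.** *If $\gamma>1$ and the gauges are power gauges with $B$ a scaling of $A$, then $L^k$ converges for all $M$.*

Combining Propositions 8–10 with Lemma 4 gives the main theorem.

**Theorem 11.** *SK iteration of every rectangular matrix converges to a stable pair in each of the following cases:*

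1. *$0<\gamma\le1$, with arbitrary row and column gauges;*
2. *$\gamma>1$, with power gauges of arbitrary exponents $p,q$ whose weight matrices are scalings of each other.*

**Corollary 12.** *For every matrix $M$, all positive priors and all $\alpha,\beta>0$, the teacher and the learner in (1) converge. For $\beta=1$ and $\alpha\ne1$, this remains true when $b_i$ is replaced by positive weights $b_{ij}$ that also depend on the concept.*

*Proof.* The weights $A_{ij}=a_j$ and $B_{ij}=b_i$ in Example 3 are scalings of each other, which gives the first statement.

For the second, take $p=1$, $q=\gamma=\alpha$, $B_{ij}=b_{ij}^{1/(1-\alpha)}$ and $A_{ij}=a_jB_{ij}$, and start from $(M_{ij}/B_{ij})$. Since $b_{ij}B_{ij}^\alpha=B_{ij}$, the learner and the teacher are again $\pi^k$ and $\omega^k$. ∎

The next example shows that neither the condition on the weights nor strict monotonicity can be dropped.

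**Example 13.** Let $u=v=2$ and $0<\varepsilon<1$, and take
$$
R_1(x)=C_2(x)=x_1+\varepsilon x_2,\qquad R_2(x)=C_1(x)=\varepsilon x_1+x_2,\qquad M=\begin{pmatrix}t&1\\t&1\end{pmatrix}.
$$
Put $f(t)=(t+\varepsilon)/(\varepsilon t+1)$, so that $f(1/t)=1/f(t)$. If the rows of $L^k$ are proportional to $(t_k,1)$, then its columns are proportional to $(1,f(t_k))$, and
$$
t_{k+1}=f(f(t_k))^{-\gamma}.
$$
Given $\gamma>1$, choose $\varepsilon$ so small that $\gamma f'(1)^2=\gamma\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^2>1$. Since $f$ is bounded, some $t>1$ satisfies $f(f(t))^\gamma=t$. Then $t_k$ alternates between $t$ and $1/t$. Hence **convergence holds for all gauges and all matrices if and only if $\gamma\le1$.**

Now let $\gamma=1$ and replace each of the four sums by the maximum of its two terms. These norms are monotone but not strictly monotone. The same calculation holds with $f(t)=t$ on $[\varepsilon,1/\varepsilon]$, so $t_k$ oscillates for every $t\ne1$ in this interval.

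In Sections 4 and 5 we take $\gamma=1$.

## 4 Equivalence and sensitivity of the limit

Write $\Phi(M)=\lim_kL^k$. The set $\Omega(M)$ may contain several fixed points. One family of inequalities decides which of them is reached.

**Definition 14.** A fixed point $P$ of $\Psi$ is **admissible** on a set $S$ of positions if $r_i(P)\le c_j(P)$ for all $(i,j)\in S$.

**Proposition 15.** *$\Phi(M)$ is the unique fixed point in $\Omega(M)$ that is admissible on the pattern of $M$. In particular, all scalings of $M$ have the same limit.*

*Proof.* If $M_{ij}>0$, then (2) shows that $L^{k+1}_{ij}/L^k_{ij}$ tends to $r_i(\Phi(M))/c_j(\Phi(M))$. This ratio is at most $1$ because $L^k$ is bounded. Uniqueness follows from Lemma A.2. ∎

**Example 16.** For ordinary sums, let
$$
M=\begin{pmatrix}1&1&1&0\\0&0&1&1\end{pmatrix},\quad 
P=\begin{pmatrix}\frac12&\frac12&0&0\\0&0&\frac12&\frac12\end{pmatrix},\quad 
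P'=\begin{pmatrix}\frac13&\frac13&\frac13&0\\0&0&0&1\end{pmatrix}.
$$
Both $P$ and $P'$ are fixed, and both lie in $\Omega(M)$ because the graph of $M$ is a tree. Only $P$ is admissible, so $\Phi(M)=P$.

The pattern of the limit therefore need not contain every stable sub-pattern of $M$. Such a containment is asserted in the first supplemental lemma of Wang et al. (2019), and Proposition 15 replaces it. The statement of their main theorem is unaffected.

**Example 17.** Use $\ell^1$ on rows and $\ell^2$ on columns. After row normalization, the block $\left(\begin{smallmatrix}1&s\\s&1\end{smallmatrix}\right)$ is flat with level $\lambda(s)=\sqrt{1+s^2}/(1+s)$.

Let $M$ have two such diagonal blocks, with parameters $s,s'>0$, and one more positive entry in a row of the first block and a column of the second. By Proposition 15, this entry vanishes in the limit exactly when $\lambda(s)\le\lambda(s')$. So the limit pattern can depend on the values in $M$, whereas for sums it depends only on the pattern of $M$.

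Admissibility also decides which perturbations of a model are harmless.

**Theorem 18.** *Let $S$ contain the pattern of $M$. The restriction of $\Phi$ to matrices with pattern inside $S$ is continuous at $M$ if and only if $\Phi(M)$ is admissible on $S$.*

Thus $\Phi$ is always continuous under perturbations of the positive entries. It is continuous under all non-negative perturbations exactly when all levels of $\Phi(M)$ are equal.

## 5 Rate of convergence

For power gauges, convergence has the same order as for ordinary sums. No feasibility assumption is needed, and the weights $A$ and $B$ may be unrelated.

**Theorem 19.** *Let $\gamma=1$. For all power gauges and all $M$, the matrices $\pi^k$ and $\omega^k$ and the levels of $L^k$ are within $O(1/k)$ of their limits. In particular, the teacher and the learner in (1) converge at rate $O(1/k)$ whenever $\alpha\beta=1$.*

The constant depends on $M$ and the gauges. The order cannot be improved: for ordinary sums and $M=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ one has $L^k_{12}=1/(2k)$ (Wang et al., 2019).

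The proof orders the blocks of the limit so that every vanishing entry joins a row of an earlier block to a column of a later one. If all levels in a block exceed their limit, its columns must put comparable weight on earlier blocks. A weighted maximum $W$ of the excess levels then decreases by a multiple of $W^2$ every $v$ steps.

## 6 Connections to other work

**Iterative proportional fitting.** The closest argument to Section 3 is that of Brossard and Leuridan (2018). They observe that the normalizing constants evolve by averaging, and they track them in sorted order. We use both ideas. Their convergence theorem requires the averaging matrices to be comparable to their transposes. This can fail when $p\ne q$, because a vanishing entry $x$ has weight of order $x^p$ in its row and $x^q$ in its column.

For sums, the block structure of the limit is known (Aas, 2014; Hayashi et al., 2022), and continuity results are due to Sinkhorn (1972) and Gietl and Reffel (2017). G. Wang (2026) also treats surviving and vanishing entries separately. His proof uses relative entropy and gives explicit constants for sums, which Theorem 19 does not.

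**Nonlinear Perron–Frobenius theory.** Treating scaling as a monotone homogeneous map goes back to Menon (1967); see Lemmens and Nussbaum (2012). The classical convergence results concern the case where a positive eigenvector exists, which here means a fixed point with the full pattern of $M$. Proposition 8 needs no such point. The comparison in Proposition 7 and the contraction in Proposition 9 are standard arguments of this theory. Lemma A.1 adapts the Lyapunov function argument for chain transitive sets (Benaïm, 1999).

**Rational Speech Acts.** Zaslavsky et al. (2020) show that RSA is an alternating maximization and identify $\alpha=1$ as critical. They note that their argument yields convergence of the objective value. Corollary 12 gives convergence of the speaker and the listener themselves, which to our knowledge is new for $\alpha>1$. The last step of Proposition 10 uses the convergence theorem of Absil et al. (2005).

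## 7 Conclusion

Alternating normalization converges for every rectangular matrix as soon as the normalizations are continuous, homogeneous and strictly monotone. Its limit is the unique admissible fixed point, and for power gauges the associated stochastic matrices converge at rate $O(1/k)$. Cooperative inference converges for all priors and rationality exponents. We leave open explicit constants in Theorem 19, and a description of which stable pair is selected when $\gamma>1$.

## A Supplemental Material

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that do not depend on $k$.

**Proof of Lemma 4.** Every gauge satisfies $\min_jN(e_j)\,\|x\|_\infty\le N(x)\le N(\mathbf 1)\|x\|_\infty$, where the $e_j$ are the unit vectors and $N(e_j)>0$. Hence the normalized matrices are bounded, and so all divisors are bounded above.

Each row of $L^k$ has an entry of size at least $1/R_i(\mathbf 1)$. Since the divisors are bounded above, the corresponding entry of $T^k$ is bounded away from zero. Likewise, each column of $T^k$ has an entry of size at least $1/C_j(\mathbf 1)$, and the corresponding entry of $L^{k+1}$ is bounded away from zero.

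The divisors are therefore bounded below as well. The last assertion follows from the continuity of $\mathcal R$ and $\mathcal C$ at matrices without zero rows or columns. ∎

**Proof of Proposition 7.** Let $X\in\Omega(M)$ have pattern $S$. The vector $(\log(X_{ij}/M_{ij}))_{(i,j)\in S}$ is a limit of vectors of the form $(\eta_j-\xi_i)$. These form a linear space, so the limit has the same form. Thus $X$ agrees on $S$ with a scaling of $M$, as in Pretzel (1980).

Suppose that $X,X'\in\Omega(M)$ have flat blocks with the same graph $G$, with levels $\lambda$ and $\lambda'$. We may assume $\lambda'\le\lambda$. On $G$ write $X'_{ij}=X_{ij}t_j/s_i$, and let $\tau=\max_{j\in G}t_j$. Row normalization gives $s_i=R_i((X_{ij}t_j)_j)\le\tau$, with equality only if $t_j=\tau$ at all neighbors of $i$.

If $t_j=\tau$, then column $j$ of $X'$ dominates column $j$ of $X$. Since $\lambda'\le\lambda$, the two columns are equal, and so $s_i=\tau$ at all neighbors of $j$.

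By connectedness, all $s_i$ and $t_j$ equal $\tau$, and $X=X'$ on $G$. A flat block is thus determined by its graph, and there are finitely many graphs. ∎

**Lemma A.1.** *Let $\gamma=1$, let $\Lambda$ be the set of limit points of $L^k$, and let $f$ be continuous on $\Omega(M)$. Suppose that for every $X\in\Lambda$ the sequence $f(\Psi^nX)$ is non-increasing, with limit in a fixed finite set $\mathcal E$. Then $f$ is constant on $\Lambda$.*

*Proof.* Otherwise choose $t\notin\mathcal E$ and $\varepsilon>0$ with $\min_\Lambda f<t<t+\varepsilon<\max_\Lambda f$. The relatively open sets $\{X\in\Lambda:f(\Psi^nX)<t\}$ increase with $n$ and cover the compact set $\{X\in\Lambda:f(X)\le t\}$. So one of them covers it, say the one with $n=N\ge1$.

For all large $k$, the inequality $f(L^k)\le t$ implies
$$
f(L^{k+N})<t\qquad\text{and}\qquad f(L^{k+n})<t+\varepsilon\quad(0\le n\le N).
$$
Indeed, infinitely many failures would give a limit point $X$ with $f(X)\le t$ and either $f(\Psi^NX)\ge t$ or $f(\Psi^nX)\ge t+\varepsilon$ for some $n$. Both are impossible.

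We have $f(L^k)<t$ for infinitely many $k$. Applying the implication repeatedly gives $\limsup_k f(L^k)\le t+\varepsilon<\max_\Lambda f$, a contradiction. ∎

**Proof of Proposition 9.** For a matrix $X$ and $y\in\mathbb R^v$, put
$$
\rho_i=\log R_i\big((X_{ij}e^{y_j})_j\big),\qquad F(X,y)_j=-\log C_j\big((X_{ij}e^{-\rho_i})_i\big).
$$
Let $M_k=M^{\circ\gamma^{k-1}}$. By induction, $L^k=\mathcal R(M_k\operatorname{diag}e^{y^k})$, where $y^1=0$ and $y^{k+1}=\gamma F(M_k,y^k)$.

By monotonicity and homogeneity, $F$ is $1$-Lipschitz in $y$ for the supremum norm. For the same reason, $F$ changes by at most $2\varepsilon$ when the entries of $X$ are multiplied by factors in $[e^{-\varepsilon},e^\varepsilon]$.

Let $E$ be the zero–one matrix with the pattern of $M$, and let $y^*$ be the fixed point of the contraction $\gamma F(E,\cdot)$. Then
$$
\|y^{k+1}-y^*\|_\infty\le\gamma\|y^k-y^*\|_\infty+O(\gamma^k).
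$$
Hence $y^k=y^*+O(k\gamma^k)$ and $L^k=\mathcal R(E\operatorname{diag}e^{y^*})+O(k\gamma^k)$. ∎

**Proof of Proposition 10.** By hypothesis, $A_{ij}=K_{ij}a_j$ and $B_{ij}=b_iK_{ij}$ for some positive $K,a,b$.

*Step 1: vanishing entries.* By Lemma 4, there is a constant $D$ such that $|\log L^{k+1}_{ij}-\gamma\log L^k_{ij}|\le D$ on the pattern of $M$. So $\sigma_k=\log L^k_{ij}+D/(\gamma-1)$ satisfies $\sigma_{k+1}\le\gamma\sigma_k$.

If some $\sigma_k$ is negative, the entry decays doubly exponentially, and in particular its $p$-th and $q$-th powers are $O(8^{-k})$. Otherwise the entry is bounded away from zero. The same holds for $T^k_{ij}\asymp L^k_{ij}$. Let $S$ be the set of entries of the second kind. By Lemma 4, it meets every row and column.

*Step 2: surviving entries.* Modulo the subspace of $\mathbb R^S$ formed by the vectors $(\eta_j-\xi_i)$, each iteration multiplies $(\log L^k_{ij})_S$ by $\gamma$. This vector stays bounded, so it lies in that subspace.

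Fix a connected component $G$ of $S$. From now on, restrict all indices to $G$ and set $K_{ij}=0$ off its edges. On the edges we have $L^k_{ij}=e^{\eta^k_j-\xi^k_i}$ and $T^k_{ij}=e^{\zeta^k_j-\xi^k_i}$ for some vectors $\xi^k,\eta^k,\zeta^k$. The normalizations give
$$
p\xi^k_i=\log\sum_jK_{ij}a_je^{p\eta^k_j}+O(8^{-k}),\qquad 
q\zeta^k_j=-\log\sum_ib_iK_{ij}e^{-q\xi^k_i}+O(8^{-k}).
$$
Since $G$ is connected, $\eta^{k+1}-\gamma\zeta^k$ is a constant vector.

Put $x^k=\log b-q\xi^k$ and $y^k=\log a+p\eta^k$. We regard each of them modulo constant vectors, and identify the quotient with the Euclidean space of vectors of sum zero. By connectedness, $z^k=(x^k,y^k)$ is bounded. With $\alpha=q/p$ and $\beta=\gamma p/q$, define
$$
\hat x(y)=\log b-\alpha\log(Ke^y),\qquad \hat y(x)=\log a-\beta\log(K^\top e^x),
$$
and let $\Gamma(x,y)=(\hat x(\hat y(x)),\hat y(x))$. Then
$$
z^{k+1}=\Gamma(z^k)+O(8^{-k}).\tag{3}
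$$

*Step 3: an analytic potential.* Let $s=1-1/\alpha<1$, and let $\bar b$ be the probability vector proportional to $b^{1/\alpha}$. Set $\varphi(x)=s^{-1}\log\sum_i\bar b_ie^{sx_i}$, or $\varphi(x)=\sum_i\bar b_ix_i$ if $s=0$. Define $\psi(y)$ in the same way from $a$ and $\beta$. The function
$$
H(x,y)=\log\sum_{i,j}K_{ij}e^{x_i+y_j}-\varphi(x)-\psi(y)
$$
is real analytic, and it is unchanged when constants are added to $x$ or $y$.

Fix $y$. Both $e^{\hat x_i}(Ke^y)_i$ and $\bar b_ie^{s\hat x_i}$ are proportional to $b_i(Ke^y)_i^{1-\alpha}$. Let $\nu$ be the corresponding probability vector, and for a displacement $d$ let $g(\tau)=\log\sum_i\nu_ie^{\tau d_i}$. Reading $g(s)/s$ as $g'(0)$ when $s=0$, we obtain
$$
H(\hat x+d,y)-H(\hat x,y)=g(1)-\frac{g(s)}s=\int_0^1\!\!\int_{s\tau}^{\tau}g''(w)\,dw\,d\tau .
$$
Here $g''(w)$ is the variance of $d$ under a probability vector whose entries are bounded below when $y$ and $d$ are bounded. Since $s<1$, the difference is $\gtrsim|d|^2$ on bounded sets. The same argument applies in the variable $y$.

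Thus $\Gamma$ minimizes $H$ first in $y$ and then in $x$, and on bounded sets
$$
H(z)-H(\Gamma z)\gtrsim|z-\Gamma z|^2,\qquad |\nabla H(z)|\lesssim|z-\Gamma z|.
$$
For the second bound, write $\Gamma(x,y)=(x',y')$. Then $\nabla_yH(x,y')=0$ and $\nabla_xH(x',y')=0$, and $\nabla H$ is locally Lipschitz.

*Step 4: convergence.* Put $\Delta_k=|z^{k+1}-z^k|$. By (3) and Step 3, there is $\kappa>0$ with
$$
H(z^k)-H(z^{k+1})\ge\kappa\Delta_k^2-O(8^{-k}),\qquad|\nabla H(z^k)|\lesssim\Delta_k+8^{-k}.
$$
Let $\tilde H(z,\tau)=H(z)+\tau^2$ and $\tilde z^k=(z^k,2^{-k})$. For large $k$,
$$
\tilde H(\tilde z^k)-\tilde H(\tilde z^{k+1})\gtrsim(\Delta_k+2^{-k})^2\gtrsim|\nabla\tilde H(\tilde z^k)|\,|\tilde z^{k+1}-\tilde z^k|.
$$

We apply Theorem 3.2 of Absil et al. (2005) in the following form. Let $f$ be real analytic on $\mathbb R^n$, and let $w_k$ be a bounded sequence. Suppose that, for some $\sigma>0$ and all large $k$, the difference $f(w_k)-f(w_{k+1})$ is positive and at least $\sigma|\nabla f(w_k)|\,|w_{k+1}-w_k|$. Then $w_k$ converges.

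It follows that $\eta^k$ converges modulo constants. On the edges of $G$,
$$
(L^k_{ij})^p=(1+o(1))\,\frac{e^{p\eta^k_j}}{\sum_lK_{il}a_le^{p\eta^k_l}},
$$
so these entries converge. This holds for every component of $S$, and all other entries tend to zero. ∎

**Lemma A.2.** *Let $P,P'$ be fixed points of $\Psi$, both admissible on $S$. Suppose $X^n\to P$ and $Y^n\to P'$, where each $X^n$ is a non-negative array vanishing outside $S$ and $Y^n$ is a scaling of $X^n$. Then $P=P'$.*

*Proof.* Treat rows and columns as distinct vertices, and write $Y^n_{ij}=X^n_{ij}t^n_j/t^n_i$. Let $\lambda$ be the largest level occurring in $P$ or $P'$. By symmetry, assume it occurs in $P$. Let $W$ be the set of vertices of level $\lambda$ in $P$, which is a union of blocks of $P$.

Normalize $t^n$ so that its maximum on $W$ is $1$. After passing to a subsequence, $t^n_w\to t_w\in[0,1]$ for all $w\in W$. The set $W_1=\{w\in W:t_w=1\}$ is non-empty.

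Let $i\in W_1$ be a row. If $(i,j)\in S$, admissibility gives $j\in W$, so $P'_{ij}=P_{ij}t_j\le P_{ij}$. Both rows are normalized, so they are equal. Hence all neighbors of $i$ in $P$ lie in $W_1$.

Let $j\in W_1$ be a column. If $P_{ij}>0$, then $i\in W$ and $P'_{ij}t_i=P_{ij}$. So column $j$ of $P'$ dominates column $j$ of $P$. Since $c_j(P')\le\lambda=c_j(P)$, the columns are equal. Hence all neighbors of $j$ in $P$ lie in $W_1$.

It follows that $W_1$ contains a block of $P$, and that $P$ and $P'$ agree on all rows and columns of this block. Delete these rows and columns, and restrict the gauges to the remaining coordinates. The remainders of $P$ and $P'$ are fixed points with unchanged levels, so the hypotheses still hold. Induction on the number of blocks of $P$ completes the proof. ∎

**Proof of Theorem 18.** Suppose the restriction is continuous at $M$, and let $E_S$ be the indicator matrix of $S$. By Proposition 15, $\Phi(M+\varepsilon E_S)$ is admissible on $S$ for every $\varepsilon>0$. Levels are continuous, so $\Phi(M)$ is admissible on $S$.

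Conversely, suppose $\Phi(M)$ is admissible on $S$, and let $M^n\to M$ with patterns inside $S$. It suffices to show that every limit point $P'$ of $\Phi(M^n)$ equals $\Phi(M)$. Pass to a subsequence along which $\Phi(M^n)\to P'$ and all $M^n$ have the same pattern $S'\subset S$.

By Proposition 6(1), the levels of $\Phi(M^n)$ are at least $\min_jc_j(\mathcal RM^n)$, which is bounded away from zero. Hence $P'$ has no zero column. By continuity, it is a fixed point admissible on $S'$.

For fixed $k$, the iterate $L^k$ depends continuously on the initial matrix. So we can let $k_n\to\infty$ slowly enough that $X^n=L^{k_n}(M^n)$ tends to $\Phi(M)$. Let $Y^n$ be an iterate of $M^n$ within $1/n$ of $\Phi(M^n)$. Then $Y^n$ is a scaling of $X^n$ and $Y^n\to P'$. Lemma A.2, applied on $S'$, gives $P'=\Phi(M)$. ∎

**Proof of Theorem 19.** Throughout, $k$ is large. Stars denote limits, and $r^k,c^k$ are the levels of $L^k$. Let $\lambda_i,\lambda_j$ be the limiting levels, and put $e^k_j=\log(c^k_j/\lambda_j)$.

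We use one identity repeatedly. For a probability vector $\mu$, a fixed $s\ne0$ and a vector $z$ in a bounded set,
$$
\frac1s\log\sum_j\mu_je^{sz_j}=\sum_j\tilde\mu_jz_j,\qquad 
\tilde\mu_j=\int_0^1\frac{\mu_je^{\tau sz_j}}{\sum_l\mu_le^{\tau sz_l}}\,d\tau\asymp\mu_j,\tag{4}
$$
and $\tilde\mu$ is again a probability vector.

*Step 1: ordering the blocks.* Write $L^k_{ij}=M_{ij}t^k_j/t^k_i$. Within a block of $L^*$, all the factors $t^k$ are comparable. If $M_{ij}>0=L^*_{ij}$, then $t^k_j/t^k_i\to0$. Such vanishing edges can therefore neither lie inside a block nor form a directed cycle of blocks. Number the blocks $G_1,\dots,G_m$ so that every vanishing edge joins a row of $G_a$ to a column of $G_b$ with $a<b$. Put
$$
\mathrm{out}^k_a=\sum_{i\in G_a,\ j\notin G_a}\pi^k_{ij},\qquad 
\mathrm{in}^k_a=\sum_{j\in G_a,\ i\notin G_a}\omega^k_{ji}.
$$
Both quantities tend to zero.

By (2), each entry changes by a bounded factor per step. If $M_{ij}>0$ and $\lambda_i\ne\lambda_j$, then $\lambda_i<\lambda_j$ by admissibility. In that case (2) gives $\pi^k_{ij},\omega^k_{ji}=O(\theta^k)$ for some $\theta<1$.

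*Step 2: balance within a block.* On $G_a$ write $L^k_{ij}=L^*_{ij}e^{\eta_j-\xi_i}$, with $\eta=0$ at one fixed column. Then $\xi,\eta\to0$, and $T^k_{ij}=T^*_{ij}\exp(\eta_j-\xi_i-e^k_j)$. For $i,j\in G_a$ put
$$
o_i=-\tfrac1p\log\Big(1-\sum_{j'\notin G_a}\pi^k_{ij'}\Big),\qquad 
n_j=-\tfrac1q\log\Big(1-\sum_{i'\notin G_a}\omega^k_{ji'}\Big).
$$
By (4), the row and column normalizations read $\xi=U\eta+o$ and $e^k=\eta-V\xi+n$. Here $U$ and $V$ are stochastic matrices, depending on $k$, that are entrywise comparable to $\pi^*$ and $\omega^*$ on $G_a$. Hence, on $G_a$,
$$
e^k=(I-VU)\eta+n-Vo.\tag{5}
$$

The block is connected and $VU$ has a positive diagonal, so all entries of $(VU)^v$ are $\asymp1$. The stationary distribution $\nu$ of $VU$ therefore has entries $\asymp1$, and so does $\nu V$. Multiplying (5) by $\nu$ gives
$$
\nu\cdot e^k=\nu\cdot n-(\nu V)\cdot o,\qquad \nu\cdot n\asymp\mathrm{in}^k_a,\qquad(\nu V)\cdot o\asymp\mathrm{out}^k_a.\tag{6}
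$$

*Step 3: evolution of the levels.* The levels satisfy
$$
(r^k_i)^{-p}=\sum_j\pi^k_{ij}(c^k_j)^{-p},\qquad(c^{k+1}_j)^q=\sum_i\omega^k_{ji}(r^k_i)^q.
$$
By (4) and the geometric decay in Step 1, there are stochastic matrices $\tilde\pi^k\asymp\pi^k$ and $\tilde\omega^k\asymp\omega^k$ with
$$
\log(r^k/\lambda)=\tilde\pi^ke^k+O(\theta^k),\qquad e^{k+1}=\tilde\omega^k\log(r^k/\lambda)+O(\theta^k).\tag{7}
$$
Thus $e^{k+v}=Ze^k+O(\theta^k)$, where $Z=\tilde\omega^{k+v-1}\tilde\pi^{k+v-1}\cdots\tilde\omega^k\tilde\pi^k$.

View $Z$ as the transition matrix of a walk that makes $v$ moves, each from a column through a row to a column. For some $\kappa>0$, a walk started at a column $j\in G_a$ has the following properties.

- (i) It ends at any given column of $G_a$ with probability at least $\kappa$.
- (ii) It ends outside $G_a$ with probability $\lesssim\mathrm{in}^k_a+\mathrm{out}^k_a$.
- (iii) It ends in a block of smaller index with probability at least $\kappa\,\mathrm{in}^k_a$.

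For (i), the edges of the block have weights $\asymp1$, and a move may return to its starting column. For (ii), the walk must use an edge leaving $G_a$. For (iii), choose the largest term $\omega^k_{j'i}$ of $\mathrm{in}^k_a$, if this sum is non-zero. Row $i$ lies in an earlier block. The walk can reach $j'$ in $v-1$ moves within $G_a$, and then move through $i$ to a column in the block of $i$.

*Step 4: the rate for the levels.* Let $\delta\in(0,\frac12)$ be a small constant, chosen below. Put $h_j=2-\delta^a\in[1,2]$ for $j\in G_a$, and
$$
W_k=\max\Big(0,\ \max_je^k_j/h_j\Big).
$$
Then $W_k\to0$ and $e^k\le W_kh$. Suppose $W=W_k>0$, and fix $j\in G_a$.

*Case 1: some column $j'\in G_a$ has $e^k_{j'}\le W/2$.* By (i) and (ii),
$$
(Ze^k)_j\le W(Zh)_j-\kappa W/2\le Wh_j-\kappa W/4 .
$$

*Case 2: $e^k>W/2$ throughout $G_a$.* By (6), $W+\mathrm{out}^k_a\lesssim\mathrm{in}^k_a$. So the probability in (ii) is at most $D\,\mathrm{in}^k_a$, with $D$ independent of $\delta$. Moving to an earlier block lowers $h$ by at least $\delta^{a-1}-\delta^a$, while moving to a later block raises it by at most $\delta^a$. By (iii),
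$$
(Zh)_j-h_j\le-\delta^{a-1}\big(\kappa(1-\delta)-D\delta\big)\,\mathrm{in}^k_a .
$$
Fix $\delta$ so that the bracket is positive. Then $h_j-(Zh)_j\gtrsim W$, and hence $Wh_j-(Ze^k)_j\gtrsim W^2$.

Together, the two cases give a constant $\kappa'>0$ with
$$
W_{k+v}\le W_k-\kappa'W_k^2+O(\theta^k).
$$
This inequality also holds when $W_k=0$.

Take $k_0$ large and $D'=k_0/(2\kappa')$. Since $W_k\to0$, we have $W_k\le D'/k$ for $k_0\le k<k_0+v$. The function $w-\kappa'w^2$ increases on $[0,1/(2\kappa')]$. So, for $k\ge k_0$, the bound $W_k\le D'/k$ implies
$$
W_{k+v}\le\frac{D'}k-\frac{\kappa'D'^2}{k^2}+O(\theta^k)\le\frac{D'}k-\frac{D'v}{k^2}\le\frac{D'}{k+v},
$$
provided $k_0$ is large enough. By induction, $e^k_j\le O(1/k)$ for all $j$.

The transposes of $T^1,L^2,T^2,\dots$ form an SK sequence for the transposed gauges, with column levels $1/r^k_i$. The bound just proved, applied to that sequence, gives $\log(r^k_i/\lambda_i)\ge-O(1/k)$. By (7), $e^{k+1}_j\ge-O(1/k)$. Therefore $e^k=O(1/k)$, and by (7) also $\log(r^k/\lambda)=O(1/k)$.

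*Step 5: the rate for the entries.* Now (6) gives
$$
\mathrm{out}^k_a\lesssim\mathrm{in}^k_a+1/k,\qquad\mathrm{in}^k_a\lesssim\mathrm{out}^k_a+1/k .
$$
If $p\le q$, then $\omega^k_{ji}\lesssim\pi^k_{ij}$, so $\mathrm{in}^k_a\lesssim\sum_{b<a}\mathrm{out}^k_b$. Induction on increasing $a$ shows that all these quantities are $O(1/k)$. If $q\le p$, then $\mathrm{out}^k_a\lesssim\sum_{b>a}\mathrm{in}^k_b$, and induction on decreasing $a$ gives the same result. This bounds the entries of $\pi^k$ and $\omega^k$ outside the blocks.

Within a block, (5) now gives $(I-VU)\eta=O(1/k)$, and hence $\eta=(VU)^v\eta+O(1/k)$. The entries of the stochastic matrix $(VU)^v$ are bounded below, so it contracts $\max\eta-\min\eta$ by a fixed factor less than one. Since $\eta$ vanishes at one column, $\eta=O(1/k)$, and then $\xi=U\eta+o=O(1/k)$. Thus $\pi^k-\pi^*$ and $\omega^k-\omega^*$ are $O(1/k)$ on the blocks as well. ∎
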